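\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,microtype}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cone}{\operatorname{cone}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Generic invertibility and tameness of Keller maps]{On the generic invertibility and tameness of Keller maps of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that for every $n\ge 2$, and every $d$ that is large enough in terms of $n$, the variety of polynomial maps of $\C^n$ of degree at most $d$ with nonzero constant Jacobian determinant has dimension $\binom{n+d}{n-1}+n^2$. Its only component of that dimension consists of tame automorphisms, and the non-invertible maps and wild automorphisms have codimension at least $d/11$. We deduce that, in the same range of degrees, almost every real map of this kind preserves super-linearizability.
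\end{abstract}

\maketitle

\section{Introduction}

Take a polynomial system $\dot y=f(y)$ on $\R^n$ and substitute $y=\phi(x)$, where $\phi$ is a polynomial local diffeomorphism. The new state obeys
\begin{equation}\label{eq:pullback}
\dot x=(\phi^*f)(x):=D\phi(x)^{-1}f(\phi(x)).
\end{equation}
System~\eqref{eq:pullback} is polynomial for every $f$ exactly when $\det D\phi$ is a nonzero constant. Such a $\phi$ is called a {\em Keller map}.

Harshana and Belabbas~\cite{HB} asked which changes of variables preserve {\em super-linearizability}, the property that a system becomes linear once finitely many observables are added to its state. They proved that tame and stably tame automorphisms do. This leads to the question that we answer here in large degree: {\em among all Keller maps, how many are tame automorphisms?}

Not all of them are. The counterexample to the Jacobian conjecture announced by Alp\"oge (see~\cite{Gao,vdE26}) is the Keller map
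\begin{equation}\label{eq:alpoge}
\left\{
\begin{aligned}
F_1&=(1+xy)^3z+y^2(1+xy)(4+3xy)\\
F_2&=y+3x(1+xy)^2z+3xy^2(4+3xy)\\
F_3&=2x-3x^2y-x^3z,
\end{aligned}\right.
\end{equation}
which takes the same value at $(0,0,-\frac14)$ and $(1,-\frac32,\frac{13}2)$. We will see that it does not preserve super-linearizability.

\vspace{.1cm}
\noindent{\bf Keller Maps, Automorphisms and Tame Automorphisms.}
Two classical problems concern the inclusions
$$\{\text{tame automorphisms}\}\subseteq\{\text{polynomial automorphisms}\}\subseteq\{\text{Keller maps}\}.$$
The first inclusion is an equality for $n=2$~\cite{Jung} and is strict for $n=3$~\cite{SU}. The Jacobian conjecture~\cite{BCW} asserted that the second is an equality, and~\eqref{eq:alpoge} refutes it for all $n\ge3$. Once the degree is bounded, the Keller maps form an algebraic variety, so the sizes of these classes can be compared by their dimensions.

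\vspace{.1cm}
\noindent{\bf Our Contribution.}
We show that for fixed $n$ and sufficiently large $d$, both inclusions become equalities after a subset of smaller dimension is removed from the Keller maps of degree at most $d$. More precisely, we compute the dimension of this variety and prove that it has a single component of that dimension. The component consists of the maps that are triangular up to affine coordinates on the source and the target. The remaining maps have codimension at least $d/11$, and the order $d$ is optimal. In particular, we obtain the dimension of the variety of polynomial automorphisms of degree at most $d$, for every $n$ and large $d$. No case of the Jacobian conjecture is assumed, including the planar one.

\vspace{.1cm}
\noindent{\bf Related Works.}
Xavier~\cite{Xavier} and Jelonek~\cite{Jelonek} proved that each irreducible component of the variety of Keller maps of bounded degree either consists of automorphisms or has a non-invertible general member. Our theorem identifies the largest component in large degree and decides this alternative for it. A genericity statement of a different kind, in terms of open conditions on the coefficients of polynomial maps, appears in~\cite{Pissolato}.

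For automorphisms of the plane, dimensions can be read off from Jung's theorem; see Friedland and Milnor~\cite{FM}, Furter~\cite{Furter}, and Drensky and Yu~\cite{DY}. That approach is unavailable for $n\ge3$, where to our knowledge the dimension was not known, for automorphisms or for Keller maps. We refer to~\cite{FK} for the geometry of automorphism groups, and to~\cite{EP} for wild limits of tame automorphisms.

We use several ideas from other settings. Bounding a dimension by the number of torus-invariant curves through a fixed point comes from work of Carrell and Peterson on Schubert varieties~\cite{Carrell}; see also~\cite{Brion}. The roots that appear below are Demazure's~\cite{Demazure}. Lemma~\ref{lem:rays} is in the spirit of the results on Newton polytopes in~\cite{DHM}, and Lemma~\ref{lem:direction} is an inequality of Noether--Fano type. In the plane we rely on the known shape of the Newton polygon of a Keller map~\cite{vdE,ML}.

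\vspace{.1cm}
\noindent{\bf Notation and Conventions.}
Maps and varieties are complex unless stated otherwise, and $0\in\N$. The standard basis vectors are $e_1,\dots,e_n$. We write $x'=(x_1,\dots,x_{n-1})$ and $\partial_i=\partial/\partial x_i$, and $|\gamma|$ is the sum of the entries of an integer vector $\gamma$. We set
$$a_n(d)=\binom{n+d}{n-1}+n^2,\qquad b=\binom{d+n-1}{n-1}.$$
Thus $b$ counts the monomials of degree at most $d$ in $n-1$ variables, and
\begin{equation}\label{eq:recursion}
a_n(d)=a_{n-1}(d)+b+2n-1.
\end{equation}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$. They depend only on $n$ and on parameters that we explicitly fix.

\section{Background and Statement of the main results}

We first define the classes of maps and systems involved.

\begin{definition}[Keller maps]
We let $\cK_{n,d}$ be the variety of polynomial maps $\phi:\C^n\to\C^n$ of degree at most $d$ for which $\det D\phi$ is a nonzero constant. A Keller map is {\em normalized} if $\phi(0)=0$ and $D\phi(0)=I$. The normalized members of $\cK_{n,d}$ form a variety $\cN_{n,d}$, which is closed in the space of all maps of degree at most $d$.
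\end{definition}

Every Keller map is uniquely of the form $L\circ\phi$, with $L$ an invertible affine map and $\phi$ normalized.

\begin{definition}[Affinely triangular and tame automorphisms]
A map $\tau$ is {\em triangular} if $\tau_i=c_ix_i+g_i(x_1,\dots,x_{i-1})$ for all $i$, where $c_i\neq0$ and $g_i$ is a polynomial. A map is {\em affinely triangular} if it equals $L_1\circ\tau\circ L_2$, with $\tau$ triangular and $L_1,L_2$ invertible affine maps. We let $\cT_{n,d}\subseteq\cK_{n,d}$ be the set of affinely triangular maps of degree at most $d$. Compositions of affinely triangular maps are {\em tame}, and all other polynomial automorphisms are {\em wild}.
\end{definition}

\begin{definition}[Super-linearizable system~\cite{HB}]
A polynomial vector field $f$ on $\R^n$ is {\em super-linearizable} if there are a polynomial map $p:\R^n\to\R^k$ and a matrix $M$ such that, for every $x_0$, the first $n$ entries of $e^{tM}(x_0,p(x_0))$ form the trajectory of $f$ starting at $x_0$.
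\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is an integer $d_0(n)$ such that, for all $d\ge d_0(n)$,
$$\dim\cK_{n,d}=\binom{n+d}{n-1}+n^2,$$
and $\cT_{n,d}$ is the only irreducible component of $\cK_{n,d}$ of this dimension. Moreover,
$$\dim(\cK_{n,d}\setminus\cT_{n,d})\le\dim\cK_{n,d}-\frac d{11}.$$
\end{theorem}

The automorphisms of degree at most $d$ lie between $\cT_{n,d}$ and $\cK_{n,d}$, so the same statements hold for them. Over the reals we obtain the following consequence.

\begin{corollary}\label{cor:real}
Let $n\ge2$ and $d\ge d_0(n)$. The real Keller maps of degree at most $d$ form a semialgebraic set of dimension $a_n(d)$. Outside a semialgebraic subset of dimension at most $a_n(d)-d/11$, every such map $\phi$ is a tame automorphism of $\R^n$, and a polynomial vector field $f$ is super-linearizable if and only if $\phi^*f$ is.
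\end{corollary}

\subsection{Sharpness}
Some lower bound on $d$ is needed. For $n=2$ and $d=4$, the automorphisms of multidegree $(2,2)$ are not affinely triangular and form a family of dimension $10=a_2(4)$; see Section~\ref{ssec:plane}. The order of the codimension cannot be improved either.

\begin{proposition}\label{prop:sharp}
For every $n\ge2$, we have $\dim(\cK_{n,d}\setminus\cT_{n,d})\ge a_n(d)-O(d)$. For $n\ge3$ and $d\ge7$, there is a family of real Keller maps of degree at most $d$, of dimension $a_n(d)-O(d)$, whose members are not injective and do not preserve super-linearizability.
\end{proposition}

\section{Proof of the main results}

The proof is by induction on $n$. We degenerate a family of Keller maps by a torus until only automorphisms with a single nonlinear term are left, and we bound its dimension by counting these. We then show that a sufficiently large family is affine in one variable, and finally that the coefficient of this variable is constant. Four lemmas are used throughout.

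The torus $T=(\C^*)^n$ acts on normalized Keller maps by $(t\cdot\phi)(x)=t^{-1}\phi(tx)$. It multiplies the coefficient of $x^m$ in $\phi_i$ by $t^{m-e_i}$, and we call $m-e_i$ the {\em weight} of this coefficient. A weight {\em occurs} in $\phi$ if it is the weight of a nonzero coefficient of $\phi-\id$. For $\phi\in\cN_{n,d}$, such a weight $\gamma$ satisfies $1\le|\gamma|\le d-1$. The weights that occur in $\phi$ therefore generate a pointed convex cone, denoted by $\cone(\phi)$.

A weight either lies in $\N^n$ or has exactly one negative entry, equal to $-1$. A weight $\alpha$ with $\alpha_i=-1$ is called a {\em root of type $i$}. It is the weight of a single coefficient, and it defines the automorphism
$$E_\alpha(x)=x+x^{\alpha+e_i}e_i.$$
In degree at most $d$ there are at most $b$ roots of each type.

\begin{lemma}\label{lem:rays}
Let $\phi$ be a normalized Keller map. Every extreme ray of $\cone(\phi)$ is spanned by a root $\alpha$ that occurs in $\phi$, and $E_\alpha$ lies in the closure of $T\cdot\phi$.
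\end{lemma}

\begin{proof}
Choose an integral linear form that is nonnegative on $\cone(\phi)$ and vanishes there exactly on the given ray. Along the corresponding one-parameter subgroup of $T$, the map $\phi$ tends to the Keller map $\psi\ne\id$ obtained by keeping only the nonlinear terms whose weights lie on the ray.

Let $\theta$ be the primitive vector of the ray, and suppose that $\theta\in\N^n$. Then $\psi_l=x_lP_l(w)$, where $w=x^\theta$ and the $P_l$ are polynomials, not all constant. We have
\begin{equation}\label{eq:jacray}
\det D\psi=\prod_lP_l(w)\cdot\Big(1+\sum_l\theta_l\frac{wP_l'(w)}{P_l(w)}\Big).
\end{equation}
As $w\to\infty$, the product is unbounded, while the second factor tends to $1+\sum_l\theta_l\deg P_l>0$. This contradicts $\det D\psi=1$. Hence $\theta$ has a negative entry. The only weight on the ray is then the root $\theta$, and $\psi\in T\cdot E_\theta$.
\end{proof}

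Let $Z\subseteq\cN_{n,d}$ be closed and $T$-stable. We say that $\alpha$ is a {\em root of $Z$} if $E_\alpha\in Z$. Two distinct roots are {\em adjacent in $Z$} if they generate $\cone(\phi)$ for some $\phi\in Z$. By Lemma~\ref{lem:rays}, both are then roots of $Z$.

\begin{lemma}\label{lem:count}
Let $Z\subseteq\cN_{n,d}$ be closed, irreducible and $T$-stable.
\begin{enumerate}
\item The dimension of $Z$ is at most the number of roots of $Z$.
\item If $\alpha$ is a root of $Z$, then $\dim Z\le1+\#\{\text{roots adjacent to $\alpha$ in $Z$}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Proof of item 1.} Scaling shows that $\id\in Z$. By Lemma~\ref{lem:rays}, it is the only point of $Z$ at which the coefficients of all roots of $Z$ vanish. Each equation lowers the local dimension by at most one, which gives the bound.

{\em Proof of item 2.} Let $Z'\subseteq Z$ be defined by the vanishing of the coefficients of the roots adjacent to $\alpha$. If the bound fails, $Z'$ has an irreducible component of dimension at least $2$ through $E_\alpha$. It is $T$-stable because $T$ is connected. By repeatedly cutting with coefficients of weight other than $\alpha$ and choosing components, we obtain an irreducible $T$-stable surface $S\subseteq Z'$ through $E_\alpha$.

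In a general $\phi\in S$, both $\alpha$ and some other weight occur. These weights are linearly independent. Hence $T\cdot\phi$ is dense in $S$ and $\cone(\phi)$ has dimension $2$. Let $\beta$ and $\beta'$ be the roots on its extreme rays.

Suppose that $\alpha$ is neither of them. Then $r\alpha=s\beta+s'\beta'$ for some positive integers $r,s,s'$. The corresponding coefficients satisfy an equation $c_\alpha^r=\lambda c_\beta^sc_{\beta'}^{s'}$ on $T\cdot\phi$, and hence on $S$. This equation fails at $E_\alpha$. We may thus assume that $\alpha=\beta'$. But then $\beta$ is adjacent to $\alpha$ and occurs in $\phi\in Z'$, a contradiction.
\end{proof}

The additive group $\C^n$ also acts on $\cN_{n,d}$, by {\em re-centering}: the point $p$ sends $\phi$ to $D\phi(p)^{-1}(\phi(x+p)-\phi(p))$. This action lets us detect nonlinearity in one variable by a single root.

\begin{lemma}\label{lem:square}
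Let $Z\subseteq\cN_{n,d}$ be closed and stable under $T$ and under re-centering. If some member of $Z$ is not affine in $x_n$, then $2e_n-e_j$ is a root of $Z$ for some $j<n$.
\end{lemma}

\begin{proof}
Suppose that no weight $2e_n-e_j$ with $j<n$ occurs in any member of $Z$, and let $\phi\in Z$. Re-centering shows that $D\phi(p)^{-1}\partial_n^2\phi(p)\in\C e_n$ for every $p$. Thus $\partial_n^2\phi=h\,\partial_n\phi$ for a polynomial $h$. Comparing degrees in $x_n$ gives $\partial_n^2\phi=0$, contrary to the hypothesis.

So one of these weights occurs in some $\phi\in Z$. The linear form $2\gamma_1+\dots+2\gamma_{n-1}+\gamma_n$ is nonnegative on all weights of nonlinear terms, and it vanishes only on the weights $2e_n-e_j$ with $j<n$. One of them therefore spans an extreme ray of $\cone(\phi)$, and Lemma~\ref{lem:rays} applies.
\end{proof}

The last lemma provides a direction in which the degree drops by a fixed proportion. It is proved in Appendix~\ref{app:direction}.

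\begin{lemma}\label{lem:direction}
For every $\phi\in\cK_{n,d}$, there are linear coordinates on the source in which all components of $\phi$ have degree at most $\kappa:=(nd+1)/(n+1)$ in $x_n$.
\end{lemma}

\subsection{The planar case}\label{ssec:plane}
In this subsection the coordinates are $(x,y)$. We use two known results.

\begin{itemize}
\item[(P1)] A non-affine automorphism of $\C^2$ has a {\em multidegree} $(d_1,\dots,d_r)$ with all $d_i\ge2$, and its degree is $d_1\cdots d_r$. The automorphisms with this multidegree form a variety of dimension $d_1+\dots+d_r+6$. They are affinely triangular exactly when $r=1$. See~\cite{FM,Furter}.
\item[(P2)] A Keller map of $\C^2$ that is not an automorphism can be written as $\chi\circ\sigma$, where $\sigma$ is an automorphism and $\chi$ has the following shape. There are integers $1\le k<\ell$ such that $x^\ell y^k$ appears in a component of $\chi$, and every monomial $x^iy^j$ of either component satisfies
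\begin{equation}\label{eq:trapezoid}
j\le k\quad\text{and}\quad i-j\le\ell-k.
\end{equation}
\end{itemize}
Statement (P2) combines the trapezoid form of the Newton polygon of one component~\cite{ML} with the fact that the Newton polygons of the two components are homothetic about the origin~\cite[Section~10.2]{vdE}.

\begin{proposition}\label{prop:plane}
We have $\dim(\cK_{2,d}\setminus\cT_{2,d})\le\frac9{10}d+12$.
\end{proposition}

\begin{proof}
By (P1), the automorphisms in this set have dimension at most $d/2+8$. It remains to count the maps $\chi\circ\sigma$ in (P2), for each pair $(k,\ell)$.

If $k=1$, then $\chi=B(x)+yA(x)$. The Keller condition says that $\det(A',A)=0$ and that $A$ has no zero. Hence $A$ is constant and $\chi$ is an automorphism, which is excluded. So $k\ge2$.

The monomial $x^\ell y^k$ is divisible by every other monomial of $\chi$. Therefore
$$d\ge\ell\deg\sigma_1+k\deg\sigma_2\ge\ell+k\deg\sigma.$$
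In particular $k\le d-\ell$, and by (P1) the possible $\sigma$ have dimension at most $(d-\ell)/2+6$. At the cost of six more parameters, we may assume that $\chi$ is normalized. We bound the dimension of the possible $\chi$ in two ways.

First, condition~\eqref{eq:trapezoid} defines a closed $T$-stable set that has at most $k+(\ell-k)$ roots. Lemma~\ref{lem:count} gives the bound $\ell$.

Second, consider the normalized Keller maps of degree at most $\ell$ in $x$ and at most $k$ in $y$. Let $Z$ be an irreducible component of this variety that contains $\chi$. It is stable under $T$ and under re-centering, so it contains $(x+y^2,y)$ by Lemma~\ref{lem:square}. This point satisfies
$$\phi_1(0,y)=\phi_2(0,y)^2,$$
a condition that amounts to at most $2k$ equations on $\phi\in Z$. For any solution $\phi$, no root of type $1$ occurs in the normalized Keller map $(\phi_1-\phi_2^2,\phi_2)$. By Lemma~\ref{lem:rays}, all weights that occur in that map have a negative second entry, so it equals $(x,y+g(x))$. Then $\phi_1=x+(y+g(x))^2$, and $\deg g\le\ell/2$. Hence $\dim Z\le2k+\ell/2$.

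The total dimension is thus at most
$$\frac{d-\ell}2+\min\Big\{\ell,\,2k+\frac\ell2\Big\}+12\le\frac d2+\min\Big\{\frac\ell2,\,2(d-\ell)\Big\}+12\le\frac9{10}d+12.\qedhere$$
\end{proof}

\subsection{Families that are not affine in $x_n$}
In this subsection and the next, $n\ge3$ and
$$X=\{\phi\in\cN_{n,d}:\deg_{x_n}\phi\le\kappa\}.$$
This variety is stable under $T$ and under re-centering. Both groups are connected, so every irreducible component of $X$ is stable too.

\begin{proposition}\label{prop:nonaffine}
There is a constant $\eta=\eta(n)>0$ with the following property for large $d$. If an irreducible component $Z$ of $X$ contains a map that is not affine in $x_n$, then $\dim Z\le(1-\eta)b$.
\end{proposition}

The proof rests on two restrictions on adjacent roots. Let $\alpha$ be a root of type $i$ and let $\beta$ be another root. We define the {\em index} of $(\alpha,\beta)$ as the greatest common divisor $g$ of the entries of $\beta+\beta_i\alpha$. If $\gamma=s\alpha+t\beta$, then $\gamma+\gamma_i\alpha=t(\beta+\beta_i\alpha)$ and $s=t\beta_i-\gamma_i$. Consequently,
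\begin{equation}\label{eq:index}
s\alpha+t\beta\in\Z^n\quad\Longrightarrow\quad s,t\in\tfrac1g\Z.
\end{equation}
Fix $\varepsilon>0$. We call a root {\em thick} if all its nonnegative entries are at least $\varepsilon d$.

\begin{lemma}\label{lem:thick}
A thick root $\alpha$ is adjacent in $\cN_{n,d}$ to $o(b)$ thick roots of other types, uniformly in $\alpha$.
\end{lemma}

\begin{proof}
Let $\alpha$ have type $i$. We count the thick adjacent roots $\beta$ of a type $j\ne i$ according to the index $g$ of $(\alpha,\beta)$. Fix an integer $G\ge1$.

{\em Case $g>G$.} The index divides $\beta_i\alpha_j-1$ and the numbers $\beta_l+\beta_i\alpha_l$ for $l\neq i,j$. So $g$ determines $\beta$ modulo $g$. The indices in $(G,d]$ thus account for at most
$$\sum_{g>G}(2d/g)^{n-1}\le(2d)^{n-1}/G$$
roots, where we used $n\ge3$. If $g>d$, then $g$ determines $\beta$. There are at most $d+1$ values of $\beta_i$. For each of them, the positive integer $\beta_i\alpha_j-1\le d^2$ has $O(d^{1/2})$ divisors, by the standard divisor bound. These indices account for $O(d^{3/2})=o(b)$ roots.

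{\em Case $g\le G$.} Let $\phi$ be a map whose cone is generated by $\alpha$ and $\beta$. The exponents of the Laurent polynomial $\phi_l/x_l$ have the form $s\alpha+t\beta$ with $s,t\ge0$. Order them lexicographically, first by $t$ and then by $s$, and let $\gamma^{(l)}=s_l\alpha+t_l\beta$ be the largest. Since $\alpha$ occurs in $\phi_i$ and $\beta$ occurs in $\phi_j$, we have
\begin{equation}\label{eq:occur}
\gamma^{(i)}\ne0\quad\text{and}\quad t_j\ge1.
\end{equation}
For large $d$, thickness gives $|\alpha|,|\beta|\ge\varepsilon d$, so that $s_l,t_l\le1/\varepsilon$. By~\eqref{eq:index}, the vectors $\mathbf s=(s_l)$ and $\mathbf t=(t_l)$ lie in a finite set that does not depend on $d$.

The coefficient of $x^{\gamma^{(1)}+\dots+\gamma^{(n)}}$ in $\det D\phi$ comes only from the leading monomials $x_lx^{\gamma^{(l)}}$. It is a nonzero multiple of $\det(I+\mathbf s\alpha^\top+\mathbf t\beta^\top)$. It must vanish, because the exponent is nonzero. With $\lambda=1+\mathbf s\cdot\alpha$ and $\nu=\mathbf t\cdot\alpha$, this reads
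\begin{equation}\label{eq:linear}
\lambda(1+\mathbf t\cdot\beta)-\nu\,\mathbf s\cdot\beta=0.
\end{equation}

We claim that for large $d$, this affine equation in $\beta$ does not hold on the whole hyperplane $\beta_j=-1$. If it did, then $\lambda\mathbf t-\nu\mathbf s=\lambda e_j$. Taking the scalar product with $\alpha$ gives $\nu=\lambda\alpha_j$. By~\eqref{eq:occur} we have $\nu\ge\varepsilon d-1/\varepsilon>0$, so $\lambda\neq0$ and
$$\mathbf t-e_j=\alpha_j\mathbf s.$$
The entries on the left are at most $1/\varepsilon$, while a nonzero entry on the right is at least $\varepsilon d/G$. Hence $\mathbf s=0$ and $\mathbf t=e_j$, which contradicts $\gamma^{(i)}\neq0$. This proves the claim.

It follows that $\beta$ satisfies one of boundedly many nontrivial affine equations, which leaves $O(d^{n-2})$ possibilities. Altogether there are at most $(2d)^{n-1}/G+o(b)$ roots $\beta$ of type $j$. Since $G$ is arbitrary, the lemma follows.
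\end{proof}

\begin{lemma}\label{lem:quadratic}
There is a constant $\eta'=\eta'(n)>0$ such that, for large $d$ and $j<n$, the root $\beta=2e_n-e_j$ is adjacent in $\cN_{n,d}$ to at most $(1-\eta')b$ roots of type $n$.
\end{lemma}

\begin{proof}
Fix $l\notin\{j,n\}$. Consider the roots $\alpha=m-e_n$, where $m_n=0$, such that
\begin{equation}\label{eq:region}
\frac{d+1}2<|m|\le d<|m|+m_j\quad\text{and}\quad\gcd(2m_j-1,m_l)=1.
\end{equation}
The inequalities hold on a lattice cube with $L$ points on each side, where $L$ is of order $d$. In this cube, at most $(L/p+1)^2$ pairs $(2m_j-1,m_l)$ have a given odd prime $p\le2d$ as a common factor. Since $\sum_pp^{-2}<1$, at least $\eta'b$ roots satisfy~\eqref{eq:region}, for some $\eta'>0$. We show that none of them is adjacent to $\beta$.

Suppose that $\alpha$ and $\beta$ generate $\cone(\phi)$, with $\phi\in\cN_{n,d}$. Using $T$, we make the coefficient of $\beta$ equal to $1$. The pair $(\beta,\alpha)$ has index $1$. So the weights that occur in $\phi$ are of the form $s\alpha+t\beta$, with $s,t\in\N$ and $s(|m|-1)+t\le d-1$. By~\eqref{eq:region}, each of them other than $\beta$ has $s=1$ and $t\le d-|m|<m_j$.

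Let $\chi=E_\beta^{-1}\circ\phi$, the map obtained by replacing $\phi_j$ with $\phi_j-\phi_n^2$. The weight $\beta$ cancels. Every weight $s\alpha+t\beta$ that occurs in $\chi$ satisfies
$$s\in\{1,2\}\quad\text{and}\quad0\le t\le s(d-|m|)+1\le sm_j.$$
Its $j$th entry $sm_j-t$ is nonnegative, and its $n$th entry $2t-s$ equals $-1$ only for $(s,t)=(1,0)$. Thus $\alpha$ is the only root that occurs in $\chi$. Lemma~\ref{lem:rays} gives $\chi(x)=x+cx^me_n$ with $c\ne0$. But then $\phi_j=x_j+(x_n+cx^m)^2$ has degree $2|m|>d$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonaffine}]
At most $n^2(\varepsilon d+1)(d+1)^{n-2}\le C\varepsilon b+o(b)$ roots are not thick, where $C$ depends only on $n$.

Suppose first that $Z$ has a thick root $\alpha$ of some type $i<n$. Every root of $Z$ of type $i$ has $n$th entry at most $\kappa$. Since $d-\kappa=(d-1)/(n+1)$, there are at most $(1-(n+1)^{1-n})b+o(b)$ such roots. Applying Lemmas~\ref{lem:count} and~\ref{lem:thick} at $\alpha$, we get
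$$\dim Z\le\big(1-(n+1)^{1-n}+C\varepsilon\big)b+o(b).$$

Otherwise, all thick roots of $Z$ have type $n$. By Lemma~\ref{lem:square}, some $2e_n-e_j$ is a root of $Z$. Applying Lemmas~\ref{lem:count} and~\ref{lem:quadratic} at this root, we get
$$\dim Z\le(1-\eta'+C\varepsilon)b+o(b).$$
The constants $C$ and $\eta'$ do not depend on $\varepsilon$, so it suffices to take $\varepsilon$ small.
\end{proof}

\subsection{Families that are affine in $x_n$}
These families include the ones built from~\eqref{eq:alpoge}, whose dimension is $b-o(b)$. They require a finer estimate.

\begin{proposition}\label{prop:affine}
Assume that Theorem~\ref{thm:main} holds in dimension $n-1$. Let $Z$ be an irreducible component of $X$ whose members all have the form $\phi=B(x')+x_nA(x')$. If $A$ is not constant for some member, then for large $d$,
$$\dim Z\le b+a_{n-1}(d)-\frac{d^{n-2}}{3(n-1)!}.$$
\end{proposition}

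\begin{proof}
Let $\rho$ be the degree of $A$ for a general member of $Z$, so that $1\le\rho<d$. Set
$$\mu_i=A_nB_i-A_iB_n\qquad(i<n).$$
Then $\deg\mu\le d+\rho$. Normalization gives $A(0)=e_n$ and $\mu=x'+(\text{higher order terms})$. Let $Y$ be the closure of the image of $Z$ under $\phi\mapsto(A,\mu)$. It is irreducible and contains the image $(e_n,x')$ of $\id$.

Two maps with the same image differ by $gA$ for a rational function $g(x')$. The vector $A$ has no zero, being a column of $D\phi$, so $g$ is a polynomial. On a general fiber we have $\deg g\le d-\rho$. Hence
\begin{equation}\label{eq:fiber}
\dim Z\le\binom{d-\rho+n-1}{n-1}+\dim Y\le b-\frac{\rho\,b}{d+1}+\dim Y.
\end{equation}

To each $(A,\mu)\in Y$ we attach the rational map $\Phi$ given by
$$\Phi_i=\frac{\mu_i}{A_n}+x_nA_i\quad(i<n),\qquad\Phi_n=x_nA_n.$$
If $(A,\mu)$ is the image of $\phi$, then $\Phi(x)=\phi(x',x_n-B_n/A_n)$, and so $\det D\Phi=1$. Since $A_n(0)=1$, this is a closed condition on $(A,\mu)$, and it holds on all of $Y$. We use it to bound $\dim Y$ in two ways.

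\vspace{.1cm}
\noindent{\bf Claim 1:} $\dim Y\le n\binom{\rho+n-1}{n-1}+a_{n-1}(d+\rho)$.

The first term bounds the dimension of the image of the projection $(A,\mu)\mapsto A$. The fiber over the constant $A=e_n$ is not empty. On that fiber $\Phi=(\mu,x_n)$, so $\mu\in\cK_{n-1,d+\rho}$. The claim follows from the fiber dimension theorem and Theorem~\ref{thm:main} in dimension $n-1$.

\vspace{.1cm}
\noindent{\bf Claim 2:} $\dim Y=o(b)$.

The action of $T$ descends to $Y$. The coefficient of $x^m$ has weight $m+e_n-e_i$ in $A_i$ and weight $m-e_i$ in $\mu_i$. All weights $\gamma$ of $(A-e_n,\mu-x')$ satisfy $1\le|\gamma|\le2d$ and $\gamma_n\in\{0,1\}$.

Call a primitive vector $\theta\in\N^{n-1}\times\{0\}$ {\em resonant} if $\sum_{l<n}q_l\theta_l\in\{0,-1\}$ for some integers $q_l$, not all zero, of absolute value at most $2d/|\theta|$. Call one of the above weights {\em exceptional} if it is a root or a multiple of a resonant vector.

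We count the exceptional weights. There are $O(d^{n-2})$ roots among them, because $\gamma_n\in\{0,1\}$. Fix $G\ge1$. Since $n\ge3$, the vectors with $|\theta|\le2d/G$ contribute at most
$$\sum_{1\le r\le2d/G}(r+1)^{n-2}\,\frac{2d}r\le \frac{C d^{n-1}}G$$
multiples, with $C$ depending only on $n$. The other resonant vectors lie on boundedly many hyperplanes and have at most $G$ multiples each, so they contribute $O(d^{n-2})$. As $G$ is arbitrary, there are $o(b)$ exceptional weights.

Each weight belongs to at most $n$ coefficients. It is therefore enough to show that $(e_n,x')$ is the only point of $Y$ at which all coefficients of exceptional weight vanish. Suppose that there is another one. Passing to an extreme ray as in Lemma~\ref{lem:rays}, we may assume that all its weights are multiples of a primitive vector $\theta$.

If $\theta\notin\N^{n-1}\times\{0\}$, then $A_n=1$. So $\Phi\neq\id$ is a normalized Keller map, and a root occurs in it by Lemma~\ref{lem:rays}. This was excluded.

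Thus $\theta\in\N^{n-1}\times\{0\}$, and $\theta$ is not resonant. With $w=x^\theta$, we have $A_n=P(w)$, and $A_l=0$ and $\mu_l=x_lQ_l(w)$ for $l<n$. The polynomials $P$ and $Q_l$ have constant term $1$ and degree at most $2d/|\theta|$. Put $R_l=Q_l/P$. Formula~\eqref{eq:jacray}, which also holds for rational functions, gives
$$P\prod_{l<n}R_l=\frac1\Lambda,\qquad\text{where }\Lambda=1+\sum_{l<n}\theta_l\frac{wR_l'}{R_l}.$$
Suppose that some $R_l$ has a zero or a pole at $w_0\in\C$. Then $w_0\ne0$, and $\sum_l\theta_l\operatorname{ord}_{w_0}R_l\ne0$ by non-resonance. So $\Lambda$ has a pole at $w_0$, and $1/\Lambda$ vanishes there. At all other points $P\prod_lR_l$ is regular. Hence $1/\Lambda$ is a polynomial.

On the other hand, $\Lambda(\infty)=1+\sum_l\theta_l(\deg Q_l-\deg P)$ is nonzero, again by non-resonance. So $1/\Lambda$ is a nonzero constant, and no point $w_0$ as above exists. It follows that all $R_l=1$ and $P=1$. Our point is then $(e_n,x')$, a contradiction. This proves Claim~2.

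\vspace{.1cm}
To conclude, note that $n\binom{\rho+n-1}{n-1}\le C'\rho^{n-1}$ for a constant $C'$ depending only on $n$. Fix $c>0$ with $C'c^{n-2}\le1/(2(n-1)!)$. If $\rho>cd$, then~\eqref{eq:fiber} and Claim~2 give $\dim Z\le(1-c)b+o(b)$, which is stronger than required.

If $\rho\le cd$, we use Claim~1 together with $b/(d+1)\ge d^{n-2}/(n-1)!$ and $a_{n-1}(d+\rho)-a_{n-1}(d)=O(\rho d^{n-3})$. Inequality~\eqref{eq:fiber} becomes
$$\dim Z\le b+a_{n-1}(d)-\rho\Big(\frac{d^{n-2}}{2(n-1)!}-O(d^{n-3})\Big).$$
Since $\rho\ge1$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The following description of $\cT_{n,d}$ is proved in Appendix~\ref{app:triangular}.

\begin{lemma}\label{lem:triangular}
For $d\ge2$, the set $\cT_{n,d}$ is closed in $\cK_{n,d}$ and irreducible of dimension $a_n(d)$. Its real points are affinely triangular over $\R$ and form a semialgebraic set of dimension $a_n(d)$.
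\end{lemma}

In view of this lemma, the theorem follows from the estimate
\begin{equation}\label{eq:induction}
\dim(\cK_{n,d}\setminus\cT_{n,d})\le a_n(d)-\frac d{10}+O(1).
\end{equation}
For $n=2$, this is Proposition~\ref{prop:plane}. Let $n\ge3$, and assume~\eqref{eq:induction}, and hence the theorem, in dimension $n-1$.

By Lemma~\ref{lem:direction}, every member of $\cK_{n,d}\setminus\cT_{n,d}$ has the form $L_1\circ\phi\circ L_2$, with $L_1,L_2$ affine and $\phi\in X\setminus\cT_{n,d}$. The affine maps contribute $O(1)$ parameters. So it suffices to bound $\dim(Z\setminus\cT_{n,d})$ for each irreducible component $Z$ of $X$.

If $\partial_n\phi$ is not constant for some $\phi\in Z$, then Proposition~\ref{prop:nonaffine} or Proposition~\ref{prop:affine} applies. In both cases~\eqref{eq:recursion} gives $\dim Z\le a_n(d)-d/10$ for large $d$.

Otherwise, every $\phi\in Z$ satisfies $\partial_n\phi=e_n$, that is,
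$$\phi(x)=(\psi(x'),\,x_n+g(x'))\quad\text{with }\psi\in\cK_{n-1,d}\text{ and }\deg g\le d.$$
If $\psi$ is affinely triangular, so is $\phi$. The induction hypothesis therefore gives
$$\dim(Z\setminus\cT_{n,d})\le b+a_{n-1}(d)-\frac d{10}+O(1).$$
By~\eqref{eq:recursion}, this proves~\eqref{eq:induction} and the theorem. \qed

\subsection{Proofs of Corollary~\ref{cor:real} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
The real points of a constructible set form a semialgebraic set whose dimension is at most the complex dimension. The statements on dimension and tameness thus follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:triangular}. The last statement is~\cite[Theorem~2.1]{HB}, applied to $\phi$ and to $\phi^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $n=2$ we have $a_2(d)=d+6$, and the set is nonempty for $d\ge4$ by (P1). Let $n\ge3$. The map $F$ in~\eqref{eq:alpoge} is affine in its last variable, with coefficients of degree at most $6$. Consider the maps
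$$\phi(x)=\big(F(x_1,x_2,x_3+g_3),\ x_4+g_4,\ \dots,\ x_n+g_n\big),$$
where $g_i$ is a real polynomial in $x_1,\dots,x_{i-1}$, with $\deg g_3\le d-6$ and $\deg g_i\le d$ for $i\ge4$. They are pairwise distinct Keller maps of degree at most $d$, and none is injective on $\R^n$. By~\eqref{eq:recursion}, they depend on $a_n(d)-a_3(d)+\binom{d-4}2=a_n(d)-O(d)$ parameters.

The constant vector fields $e_i$ are super-linearizable. If all the fields $\phi^*e_i$ were super-linearizable too, they would be complete. They commute and form a basis at every point, so their flows would define a transitive action of $\R^n$ on itself. The map $\phi$ would carry this action to the action by translations, and would therefore be injective. Hence $\phi$ does not preserve super-linearizability.
\end{proof}

\section{Conclusion and Future Work}

For fixed $n$ and large $d$, we have shown that the largest family of Keller maps of degree at most $d$ is the family of affinely triangular automorphisms. Wild automorphisms and counterexamples to the Jacobian conjecture have codimension at least $d/11$. In this sense, the tame case treated in~\cite{HB} covers almost all polynomial substitutions of large degree that keep polynomial systems polynomial.

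We have not estimated $d_0(n)$, and our method needs $d$ to be large compared with $n$. It gives no answer when the degree is fixed and the dimension grows. In particular, we do not know whether the largest component of the variety of cubic Keller maps consists of automorphisms in every dimension. It would also be interesting to find the largest family of non-invertible Keller maps. For $n\ge3$ and large $d$, we have determined its codimension up to a constant factor.

\appendix

\section{Proof of Lemma~\ref{lem:direction}}\label{app:direction}

\begin{proof}
Put $\tau=\phi_1$ and $z_i=\phi_i/\phi_1$ for $i\ge2$. The field $\C(x)$ is a finite extension of $\C(z,\tau)$. It therefore embeds in the field of Puiseux series in $\tau^{-1}$ over an algebraic closure of $\C(z)$. Let $\delta(h)$ be the largest exponent of $\tau$ in the series of $h$, and let $N=\max_l\delta(x_l)$.

We have $\partial/\partial\phi_i=\tau^{-1}\partial_{z_i}$ for $i\ge2$, and $\partial/\partial\phi_1=\partial_\tau-\tau^{-1}\sum_iz_i\partial_{z_i}$. Derivations extend uniquely to algebraic extensions, so these formulas can be applied term by term to the series of any $h\in\C(x)$. Hence $\delta(\partial h/\partial\phi_i)\le\delta(h)-1$.

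In particular, the entries of $(D\phi)^{-1}=(\partial x_l/\partial\phi_i)$ satisfy $\delta\le N-1$. Its determinant is a nonzero constant. So $N\ge1$, and by Cramer's rule the entries of $D\phi$ satisfy $\delta\le(n-1)(N-1)$. The chain rule gives
$$\delta(\partial_lh)\le\delta(h)-1+(n-1)(N-1).$$
Let $\mathcal E=\sum_lx_l\partial_l$. It follows that each of the operators $\partial_l$ and $\mathcal E-j$, for $j\in\Z$, raises $\delta$ by at most $n(N-1)$.

Let $\xi\ne0$ be the vector of the coefficients of $\tau^N$ in $x_1,\dots,x_n$. By the Nullstellensatz, some $\C$-algebra homomorphism $\C[\xi_1,\dots,\xi_n]\to\C$ sends $\xi$ to a nonzero vector. Choose linear coordinates in which this vector is $e_n$. A form that does not vanish at $e_n$ does not vanish at $\xi$. Hence a polynomial of degree $k$ that contains the monomial $x_n^k$ has $\delta=kN$.

Now let $x^m$ be a monomial of $\phi_i$, and let $k=m_n$. The polynomial
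$$h=\partial_1^{m_1}\cdots\partial_{n-1}^{m_{n-1}}\prod_{j=|m|+1}^d(\mathcal E-j)\,\phi_i$$
has degree $k$ and contains $x_n^k$. It is obtained from $\phi_i$ by applying $d-k$ of the operators above, and $\delta(\phi_i)=1$. Therefore
$$kN\le1+(d-k)n(N-1)\le N+(d-k)nN,$$
which gives $k\le(nd+1)/(n+1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:triangular}}\label{app:triangular}

\begin{proof}
If the Jacobian matrix of a Keller map is triangular, its diagonal entries are nonzero constants. So a Keller map $\phi$ is affinely triangular exactly when there are complete flags $(V_i)$ and $(W_i)$ in $\C^n$ with $D\phi(x)V_i\subseteq W_i$ for all $x$ and $i$. The flag variety is projective, and hence $\cT_{n,d}$ is closed in $\cK_{n,d}$.

The triples $(\phi,(V_i),(W_i))$ form an irreducible variety of dimension
$$n(n-1)+n+\sum_{i=0}^{n-1}\binom{d+i}{i}=a_n(d).$$
Over the map $(x_1,x_2+x_1^2,\dots,x_n+x_{n-1}^2)$ there is only one triple. Indeed, the derivative along $V_1$ must be constant, which forces $V_1=W_1=\C e_n$, and the argument repeats on the quotient. The projection onto $\cT_{n,d}$ is thus generically finite, and $\dim\cT_{n,d}=a_n(d)$. Real triples are Zariski dense, so the real points of $\cT_{n,d}$ have the same dimension.

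Finally, let $\phi\in\cT_{n,d}$ be real. The vectors $v$ for which $D\phi(x)v$ is constant form a nonzero subspace defined over $\R$. Choose a real $v\ne0$ in it. In real linear coordinates in which $v$ and $D\phi(0)v$ are the last basis vectors, $\phi=(\psi(x'),x_n+g(x'))$. The flags of $\phi$ induce complete flags on the two quotient spaces, and $D\psi(x')$ carries the first to the second. So $\psi$ is a real point of $\cT_{n-1,d}$, and we conclude by induction on $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCW} H. Bass, E. H. Connell and D. Wright, \emph{The Jacobian conjecture: reduction of degree and formal expansion of the inverse}, Bull. Amer. Math. Soc. \textbf{7} (1982), 287--330.

\bibitem{Brion} M. Brion, \emph{Rational smoothness and fixed points of torus actions}, Transform. Groups \textbf{4} (1999), 127--156.

\bibitem{Carrell} J. B. Carrell, \emph{The Bruhat graph of a Coxeter group, a conjecture of Deodhar, and rational smoothness of Schubert varieties}, Proc. Sympos. Pure Math. \textbf{56}, Part 1 (1994), 53--61.

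\bibitem{Demazure} M. Demazure, \emph{Sous-groupes alg\'ebriques de rang maximum du groupe de Cremona}, Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{3} (1970), 507--588.

\bibitem{DHM} H. Derksen, O. Hadas and L. Makar-Limanov, \emph{Newton polytopes of invariants of additive group actions}, J. Pure Appl. Algebra \textbf{156} (2001), 187--197.

\bibitem{DY} V. Drensky and J.-T. Yu, \emph{Dimension of automorphisms with fixed degree for polynomial algebras}, arXiv:0806.4152.

\bibitem{EP} E. Edo and P.-M. Poloni, \emph{On the closure of the tame automorphism group of affine three-space}, arXiv:1403.2843.

\bibitem{vdE} A. van den Essen, \emph{Polynomial automorphisms and the Jacobian conjecture}, Progr. Math. 190, Birkh\"auser, 2000.

\bibitem{vdE26} A. van den Essen, \emph{An elementary way to find a counterexample to the Jacobian Conjecture}, arXiv:2609.17795.

\bibitem{FM} S. Friedland and J. Milnor, \emph{Dynamical properties of plane polynomial automorphisms}, Ergodic Theory Dynam. Systems \textbf{9} (1989), 67--99.

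\bibitem{Furter} J.-P. Furter, \emph{On the variety of automorphisms of the affine plane}, J. Algebra \textbf{195} (1997), 604--623.

\bibitem{FK} J.-P. Furter and H. Kraft, \emph{On the geometry of the automorphism groups of affine varieties}, arXiv:1809.04175.

\bibitem{Gao} S. Gao, \emph{Counterexamples to the Jacobian conjecture in dimensions greater than two}, arXiv:2608.00222.

\bibitem{HB} A. Harshana and M.-A. Belabbas, \emph{On the invariance of super-linearization under polynomial automorphisms}, arXiv:2503.13849.

\bibitem{Jelonek} Z. Jelonek, \emph{On mappings with Jacobian one}, arXiv:2607.20597.

\bibitem{Jung} H. W. E. Jung, \emph{\"Uber ganze birationale Transformationen der Ebene}, J. Reine Angew. Math. \textbf{184} (1942), 161--174.

\bibitem{ML} L. Makar-Limanov, \emph{On the Newton polygon of a Jacobian mate}, in: Automorphisms in birational and affine geometry, Springer Proc. Math. Stat. 79, 2014, 469--476.

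\bibitem{Pissolato} J. V. Pissolato, \emph{On the density of polynomial mappings satisfying the Jacobian conjecture}, arXiv:2608.19069.

\bibitem{SU} I. P. Shestakov and U. U. Umirbaev, \emph{The tame and the wild automorphisms of polynomial rings in three variables}, J. Amer. Math. Soc. \textbf{17} (2004), 197--227.

\bibitem{Xavier} F. Xavier, \emph{An organizing principle in the study of the Jacobian Conjecture}, arXiv:2606.22041.

\end{thebibliography}

\end{document}
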